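# Finite-Time Chebyshev Acceleration of Gradient Descent by Random Loss-Reducing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments show that the step sizes learned in deep-unfolded gradient descent (DUGD) perform like Chebyshev steps. We prove that a very simple form of training already achieves Chebyshev acceleration: draw each step size uniformly from those that reduce the loss. On a convex quadratic, this is the randomly relaxed steepest descent of Raydan and Svaiter. It has no momentum, memory or tuning parameters. We show that, with high probability, it reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\,[\log(1/(\varepsilon\omega))+\log^2\kappa])$ iterations. Here $\kappa$ is the condition number and $\omega$ is the share of the initial gradient near the top of the spectrum. The bound is non-asymptotic and has no other dependence on the dimension or the eigenvalues. Without strong convexity, the method attains the rate $1/T^2$, and the conjugate-gradient rate under every Hölder source condition, up to logarithms. As an application, we obtain a finite-depth training guarantee for DUGD that holds for every positive definite matrix.

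## I. Introduction

Deep unfolding treats the iterations of an algorithm as layers of a network and fits their parameters to data [1]. Its simplest instance is deep-unfolded gradient descent (DUGD) for $f(x)=x^*Ax/2$:
$$x^{(t+1)}=(I-\gamma_tA)x^{(t)},\qquad t=0,\dots,T-1. \tag{1}$$
If $A$ has condition number $\kappa$, the best constant step size needs a depth of order $\kappa\log(1/\varepsilon)$ to reach accuracy $\varepsilon$. Chebyshev steps, which are computed from the extreme eigenvalues, need only order $\sqrt\kappa\log(1/\varepsilon)$ [2].

Takabe and Wadayama [3] trained (1) by adding one layer at a time and found step sizes close to the Chebyshev steps. They proved that a small loss forces a small spectral radius. That training actually reaches such a loss was left as an empirical observation.

A similar observation is older. Steepest descent with exact line search is slow [4], but it becomes much faster when each step is multiplied by a uniform random number in $(0,2)$ [5]. Equivalently, the step is drawn uniformly from those that reduce the objective.

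Our goal is to determine the iteration complexity of this rule, and with it to prove a training guarantee for DUGD. The regime of interest is a depth $T$ much smaller than the dimension $n$. A limit $T\to\infty$ for a fixed matrix says nothing about that regime, so our estimates hold at finite time and uniformly in $A$.

We make three contributions.

- We prove the bound $O(\sqrt\kappa\log(1/\varepsilon))$ for random loss-reducing steps, up to an additive term equal to $\sqrt\kappa$ times logarithms.
- For singular or arbitrarily ill-conditioned problems, we prove the rate $T^{-2-4s}$ under a source condition of any order $s\ge0$, up to logarithms. The method does not need to know $s$.
- We show that layerwise training of DUGD by this rule gives spectral radius at most $\varepsilon$ at depth $O(\sqrt\kappa\,[\log(n/\varepsilon)+\log^2\kappa])$.

**Related works:** Raydan and Svaiter [5] introduced the random rule, proved its convergence and observed its speed. Relaxed steepest descent is studied further in [6]–[9]. We are not aware of an earlier finite-time bound for the rule that improves on the order $\kappa\log(1/\varepsilon)$.

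Inverse step sizes with the arcsine distribution attain the Chebyshev rate asymptotically [10], [11], even for separable convex functions [12]. These methods know or estimate the spectral interval, and they do not decrease the objective monotonically. Appendix B uses the constant logarithmic potential of the arcsine law, which also underlies those works.

For predetermined steps on general smooth strongly convex functions, the silver complexity $\kappa^{0.786\ldots}\log(1/\varepsilon)$ [13] is now known to be optimal [14], [15]. Among adaptive rules on quadratics, the Barzilai–Borwein method has the unaccelerated worst-case factor $(\kappa-1)/(\kappa+1)$ [16]. Superlinear asymptotic results for cyclic steepest descent appear in [17]. Our use of stationary laws to show that a component dies out is borrowed from the theory of stochastic persistence [18].

## II. Random loss-reducing steps

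Let $A$ be Hermitian positive semidefinite with largest eigenvalue $L$. Put $g_t=Ax^{(t)}$, $F_t=2f(x^{(t)})$ and $m(g)=g^*Ag/\|g\|^2$, and assume $g_0\ne0$. We study (1) with
$$\gamma_t=\frac{2v_t}{m(g_t)},\qquad v_0,v_1,\dots\ \text{independent and uniform on }(0,1). \tag{2}$$
Expanding the quadratic gives
$$F_{t+1}=F_t-4v_t(1-v_t)\frac{\|g_t\|^2}{m(g_t)}. \tag{3}$$
Thus (2) is the uniform distribution on the step sizes that reduce $f$. Exact line search corresponds to $v_t=1/2$.

For an interval $B$, let $g_B$ be the projection of $g$ onto the eigenspaces with eigenvalues in $B$. Write $\nu_t(B)=\|g_{t,B}\|^2$ for the spectral measure of $g_t$. The initial point enters our bounds through
$$\omega(y)=\nu_0\big([(1-y)L,\,L]\big)\big/\|g_0\|^2,$$
which we assume positive. This can always be arranged by restricting $A$ to the eigenspaces present in $g_0$. For an isotropic random $x^{(0)}$, as in [3], $\log(1/\omega)=O(\log(n/\delta))$ with probability at least $1-\delta$.

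The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants. In the proofs we scale $L$ to $1$.

## III. Theoretical analysis

We first compute the mean effect of a step on one eigencomponent, conditionally on the gradient one iteration earlier. We then state the main theorem and derive the convergence rates.

### A. Two-step formula

Let $L=1$, and suppose $g$ is not an eigenvector. Let $m,m_2,m_3$ be the first three moments of its normalized spectral measure. Define
$$\beta=\frac{m_3}{m_2},\qquad p=\frac m{2\beta},\qquad r=\frac{m^2}{2m_2},\qquad d=\sqrt{p(r-p)}.$$
Log-convexity of moments gives $0<p<r<1/2$ and $m\le m_3^{1/3}\le\beta\le1$.

A prime denotes the value after one step, and $\mathsf E$ is then conditional on the current gradient. Direct expansion with $\gamma=2v/m$ gives
$$\frac{\|g'\|^2}{\|g\|^2}=\frac2r\,q_0(v),\qquad m'=\beta\,\frac{q_1(v)}{q_0(v)}, \tag{4}$$
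where
$$q_0(v)=(v-r)^2+r(\tfrac12-r),\qquad q_1(v)=(v-p)^2+d^2.$$
Let $a$ and $\bar a$ be the minimum and maximum of $m'$ over $v\in\mathbb R\cup\{\infty\}$. Then $0<a\le\beta\le\bar a\le1$.

For $0<\lambda\le1$, put $Z'=\log|1-\gamma'\lambda|$, where $\gamma'$ is the step size used at $g'$. Define
$$D_\lambda=\mathsf EZ',\qquad G_\lambda=\frac{\pi d}{\lambda}\int_0^{2\lambda}\Big(1-\sqrt{(1-s/a)_+}\Big)ds\asymp d\min(1,\lambda/a).$$

**Lemma 3.1.** *The following statements hold.*

*(a) $\mathsf E[e^{|Z'|/3}-1]\le C\sqrt{\lambda/\beta}$.*

*(b) $|D_\lambda+G_\lambda|\le C\lambda m_3^{-1/3}$.*

*(c) For each $\epsilon>0$ there is $\epsilon'>0$ such that $D_\lambda+G_\lambda\le-\lambda/3$ whenever $m\ge\epsilon$, $\lambda\le\epsilon'$ and $r-p\le\epsilon'$.*

The proof is in Appendix A. Part (b) expresses a cancellation. A long step can amplify or damp the component at $\lambda$, and each effect can have mean of order $\sqrt\lambda$. Up to an error linear in $\lambda$, their sum is the nonpositive term $-G_\lambda$.

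### B. Finite-time acceleration

In the main theorem, $\kappa$ is a free parameter and $A$ may be singular.

**Theorem 3.2.** *Let $\kappa\ge2$, $\varepsilon,\delta\in(0,1/2]$ and $\omega=\omega(\kappa^{-1/2})$. With probability at least $1-\delta$, there is a time*
$$t\le C\sqrt\kappa\left[\log\frac1{\varepsilon\omega}+\log^2\kappa\,\log\frac1\delta\right] \tag{5}$$
*at which $F_t\le\varepsilon F_0$ or $\|g_t\|^2<LF_t/\kappa$.*

We outline the argument here and give the full proof in Appendices B–F.

Suppose the gradient consists of one component at eigenvalue $1$ and one near $0$. With probability of order $y$, the step lies within $y$ of $1$ and nearly removes the first component. The next step then has length of order $y^{-2}$. Steps longer than $z$ therefore occur with frequency of order $z^{-1/2}$, as they do among Chebyshev steps.

The proof shows that this mechanism takes over quickly for an arbitrary spectrum.

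1. The upper part of the spectral measure concentrates within $O(\kappa^{-1/2})$ of $1$.
2. With constant probability, the middle part then decays geometrically.
3. Components at small eigenvalues fluctuate strongly. An occupation-time estimate shows that they can block long steps only for a small fraction of the time.

The proof uses only the measures $\nu_t$. It applies unchanged to bounded positive semidefinite operators on a Hilbert space.

### C. Convergence analysis

If $A$ is positive definite with condition number at most $\kappa$, then $\|g_t\|^2\ge LF_t/\kappa$ for every $t$. Since $F_t$ is nonincreasing, we obtain the following.

**Theorem 3.3.** *Let $A$ be positive definite with condition number at most $\kappa$, where $\kappa\ge2$. With probability at least $1-\delta$, we have $F_T\le\varepsilon F_0$ for every $T$ at least the right-hand side of (5).*

The next theorem needs no lower bound on the spectrum. For $s=0$ it gives the $1/T^2$ rate of accelerated methods, up to logarithms.

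**Theorem 3.4.** *Let $x^{(0)}=A^sz$ with $s\ge0$. For $T\ge2$ and $\delta\in(0,1/2]$, put*
$$\mathcal M=\log\frac1{\omega(1/T)}+\log^2T\,\log\frac1\delta .$$
*With probability at least $1-\delta$,*
$$F_T\le L^{1+2s}\|z\|^2\left(\frac{C(1+s)\mathcal M}{T}\right)^{2+4s}.$$

*Proof.* Write $x^{(t)}=A^sz_t$, where $z_0=z$ and $z_{t+1}=(I-\gamma_tA)z_t$. Log-convexity of moments gives
$$\gamma_t\le2\,\frac{z_t^*A^{2s+2}z_t}{z_t^*A^{2s+3}z_t}\le2\,\frac{z_t^*Az_t}{z_t^*A^2z_t},$$
so $\|z_t\|$ is nonincreasing. Hölder's inequality then yields
$$F_t\le\|z\|^2\big(\|g_t\|^2/F_t\big)^{1+2s}.$$

Apply Theorem 3.2 with $\sqrt\kappa=T/(C(1+s)\mathcal M)$ and $\varepsilon=\kappa^{-1-2s}$. For large $C$, the bound (5) is at most $T$. Either alternative gives $F_T\le\|z\|^2(L/\kappa)^{1+2s}$. If this choice makes $\kappa<2$, the claim follows from $F_T\le F_0\le L^{1+2s}\|z\|^2$ after doubling $C$. ∎

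The term $\sqrt\kappa\log(1/\varepsilon)$ and the exponents $2+4s$ are those of the conjugate gradient method. In sufficiently high dimension, no Krylov method improves on them in the worst case [19].

## IV. Application to the training of DUGD

Let $A$ be positive definite of order $n$, with condition number at most $\kappa$, where $\kappa\ge2$. Put $Q^{(T)}=\prod_{t<T}(I-\gamma_tA)$. For isotropic inputs with finite nonzero second moment, the mean squared error loss of DUGD is proportional to $\operatorname{tr}[(Q^{(T)})^2]$.

Consider the following incremental training. Keep the existing layers fixed, append a layer, and draw its step size uniformly from the values that reduce the loss.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, the trained network has spectral radius $\rho(Q^{(T)})\le\varepsilon$ for all*
$$T\ge C\sqrt\kappa\left[\log\frac n\varepsilon+\log^2\kappa\,\log\frac1\delta\right].$$
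*Moreover, $\|Q^{(t)}\|\le\sqrt n$ at every intermediate layer.*

*Proof.* Run (1)–(2) from the point whose coordinates in an eigenbasis are $\lambda_i^{-1/2}$, where $\lambda_i$ are the eigenvalues. Then $F_t=\operatorname{tr}[(Q^{(t)})^2]$, so (2) is exactly the training rule. Here $F_0=n$ and $\omega\ge L/\operatorname{tr}A\ge1/n$. Also $\rho(Q^{(t)})^2=\|Q^{(t)}\|^2\le F_t$. Apply Theorem 3.3 with accuracy $\varepsilon^2/n$. ∎

Thus the trained network matches the Chebyshev depth up to a constant factor once $\log(1/\varepsilon)$ exceeds $\log n+\log^2\kappa\log(1/\delta)$. Chebyshev steps must be permuted to keep the intermediate iterates small [3], [20]. Here the training supplies such an order itself.

## V. Concluding remarks

We proved that a uniformly random loss-reducing step gives gradient descent the conjugate-gradient complexity on convex quadratics, up to the stated logarithmic terms. Used for training, the same rule finds a Chebyshev-rate DUGD network at finite depth.

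The analysis assumes exact arithmetic. Some constants come from compactness arguments and are not explicit. We do not know whether the terms $\log^2\kappa$ and $\log(1/\omega)$ can be removed. Joint training of all layers by a gradient-based optimizer, as in the experiments of [3], remains open, as does the complexity of a fixed relaxation factor.

## Appendix A. Proof of Lemma 3.1

Define
$$\psi(y)=\int_0^1\log|1-vy|\,dv=\Big(1-\frac1y\Big)\log|y-1|-1 .$$
Then $\mathsf E\log|1-\gamma\lambda|=\psi(2\lambda/m)$ and $D_\lambda=\int_0^1\psi(2\lambda/m')\,dv$.

The function $\psi$ is continuous, with $-2\le\psi(y)\le\log(1+y)$ and $|\psi(y)|\le Cy$. On $[0,1]$,
$$\psi(y)=-\sum_{j\ge1}\frac{y^j}{j(j+1)}\le-\frac y2.$$
For $y\ne1$,
$$y\psi'(y)=1+\frac{\log|y-1|}{y}. \tag{6}$$
We also have $\psi<-1$ on $(1,2)$, $\psi(2)=-1$ and $\psi(4)<0$. Hence $\psi$ changes sign exactly once on $(0,\infty)$, at a point larger than $4$.

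**(a)** On $[0,1]$ we have $q_0\le1$, so
$$m'\ge\beta(v-p)^2. \tag{7}$$
Given $g'$, the mean of $e^{|Z'|/3}-1$ is at most $C\min(y,y^{1/3})$, where $y=2\lambda/m'$. Insert (7), integrate over $v\in\mathbb R$, and rescale $v-p$ by $\sqrt{\lambda/\beta}$. This gives (a).

**(b)** Note that
$$\beta^{-1}\le\beta^{-1}\sqrt{r/p}=\sqrt{m/m_3}\le m_3^{-1/3}.$$
If $\lambda>\beta/16$, the claim follows from (a) and $G_\lambda\le C$. Assume $\lambda\le\beta/16$.

For $0<s\le2\lambda$, complete the square:
$$\beta q_1-sq_0=(\beta-s)\big[(v-v_s)^2+e_s\big].$$
The quantity $(\beta-s)^2e_s$ is a quadratic polynomial in $s$. Its constant term is $\beta^2d^2$, its leading coefficient is $r(\frac12-r)$, and its roots are $a,\bar a$. Therefore
$$\beta^2d^2=a\bar a\,r(\tfrac12-r),\qquad e_s=d^2\,\frac{(1-s/a)(1-s/\bar a)}{(1-s/\beta)^2}. \tag{8}$$

Take integrals symmetrically at infinity. For real $e$, we have $\int_{\mathbb R}\log|1+e/v^2|\,dv=2\pi\sqrt{e_+}$. Consequently
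$$\int_{\mathbb R}\log\frac{|1-s/m'|}{1-s/\beta}\,dv=2\pi\big(\sqrt{(e_s)_+}-d\big).$$
By (8), $\sqrt{(e_s)_+}=d\sqrt{(1-s/a)_+}+O(ds/\beta)$. Averaging over $s\in(0,2\lambda)$ gives
$$D_\lambda+G_\lambda=\psi\Big(\frac{2\lambda}\beta\Big)-\int_{\mathbb R\setminus[0,1]}\Big[\psi\Big(\frac{2\lambda q_0}{\beta q_1}\Big)-\psi\Big(\frac{2\lambda}\beta\Big)\Big]dv+O\Big(\frac{d\lambda}\beta\Big). \tag{9}$$

On $[-1,0]$ we have $q_0/q_1\le(2v^2+r)/(v^2+pr)$. This interval therefore contributes $O(\lambda\beta^{-1}\sqrt{r/p})$.

For $|v|\ge1$ we have $q_0/q_1\le4$ and $q_0/q_1=1-2(r-p)/v+O(v^{-2})$. The arguments of $\psi$ lie in $[0,1/2]$, where it is smooth. In the Taylor expansion the odd term cancels, and the rest contributes $O(\lambda/\beta)$. The same pairing of $v$ with $-v$ justifies averaging over $s$ under the integral. This proves (b).

**(c)** If $m\ge\epsilon$, then $p\ge\epsilon/2$ and $\beta\ge\epsilon$. Hence $q_0/q_1$ is bounded outside $[0,1]$ by a constant depending on $\epsilon$. Taylor expansion of (9) gives
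$$D_\lambda+G_\lambda=\frac\lambda\beta\Big[-1+\int_{\mathbb R\setminus[0,1]}\Big(\frac{q_0}{q_1}-1\Big)dv+O_\epsilon(\lambda+d)\Big].$$
The integral is continuous on the compact set $\epsilon/2\le p\le r\le1/2$. At $r=p$ it equals
$$p\Big(\frac12-p\Big)\Big(\frac1p+\frac1{1-p}\Big)=\frac{1/2-p}{1-p}\le\frac12.$$
For small $\epsilon'$, the bracket is at most $-1/3$. Since $\beta\le1$, this proves (c). ∎

## Appendix B. The two-eigenvalue limit

For a spectral measure supported on $\{0,1\}$, we have $\beta=1$ and $p=r=m/2$. Formula (4) then defines a Markov kernel $P$ on $m\in[0,1]$, which sends both endpoints to $1$. Let $\varphi_\lambda(m)$ be the corresponding value of $D_\lambda$.

Consider the compact closure of the admissible triples $(p,r,\beta)$ with $\beta\ge1/2$. By (4), the law of $m'$ is weakly continuous on this set. By (7), the integrands defining $D_\lambda$ are uniformly integrable, so $D_\lambda$ is jointly continuous in $(p,r,\beta,\lambda)$. In particular, $P$ preserves continuous functions.

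**Lemma B.1.** *There is $b\in(1/2,0.55]$ with the following property. For each $\lambda_*\in(0,b)$, there are $c_1>0$ and a jointly continuous function $\Theta_\lambda(m)$ such that*
$$\varphi_\lambda+P\Theta_\lambda-\Theta_\lambda\le-2c_1\qquad(\lambda_*\le\lambda\le b,\ 0\le m\le1).$$

*Proof.* We first show that, for every stationary law $\Pi$ and every $0<\lambda\le1/2$,
$$\int\varphi_\lambda\,d\Pi=\int\psi(2\lambda/m)\,d\Pi<0. \tag{10}$$
This holds for the point mass at $1$. Since $(0,1)$ is invariant, it remains to treat laws on $(0,1)$.

Put $z=\sqrt{m/(1-m)}$. By (4), $z'$ is the absolute value of a uniform variable on $[-z,\,z+2/z]$. The stationary law of $z$ therefore has a bounded continuous density $k$, with $k(0)>0$, satisfying
$$k(y)=\int_0^\infty\frac{z\,k(z)}{2(1+z^2)}\big(\mathbf 1_{y<z}+\mathbf 1_{y<z+2/z}\big)\,dz. \tag{11}$$
Let $\chi(y)=(1+y^2)k(y)/k(0)$.

For $y<2\sqrt2$, the second indicator always equals one. Differentiating (11) gives $k'=-yk/(2(1+y^2))$, so $\chi(y)=(1+y^2)^{3/4}$ there.

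For $y\ge2\sqrt2$, keep only the ranges $z>y$ and $z<2/y$ in (11). With $\chi_*=\inf_{y\ge2\sqrt2}\chi(y)$, this gives
$$\chi(y)\ge\frac{\chi_*}2+\frac{1+y^2}{4+y^2}\ge\frac{\chi_*}2+\frac34.$$
Hence $\chi_*\ge3/2$.

The function $H(y)=\psi(2\lambda(1+y^{-2}))$ is positive below some $y_*<1/\sqrt3$ and negative above it. Since $\chi(y_*)<(4/3)^{3/4}<3/2$, we have $H\cdot(\chi-\chi(y_*))<0$ almost everywhere.

The arcsine identity says that $\int_0^{\pi/2}\log|\sin^2\phi-s|\,d\phi$ is constant for $s\in[0,1]$. Substituting $y=\tan\phi$ gives $\int_0^\infty H(y)(1+y^2)^{-1}dy=0$. Thus
$$\int_0^\infty Hk\,dy=k(0)\int_0^\infty\frac{H(y)\,(\chi(y)-\chi(y_*))}{1+y^2}\,dy<0,$$
which proves (10).

The stationary laws form a weakly compact set, so $\max_\Pi\int\varphi_\lambda\,d\Pi$ is continuous in $\lambda$. It is therefore negative on $(0,b]$ for some $b\in(1/2,0.55]$. On $[\lambda_*,b]$ it is at most $-3c_1$ for some $c_1>0$.

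Every weak limit of the averaged laws $j^{-1}\sum_{i<j}P^i(m,\cdot)$ is stationary, even when $m$ varies with $j$. By compactness, some $j$ satisfies $j^{-1}\sum_{i<j}P^i\varphi_\lambda\le-2c_1$ for all $m$ and all $\lambda\in[\lambda_*,b]$. Take
$$\Theta_\lambda=\frac1j\sum_{i<j}\sum_{l<i}P^l\varphi_\lambda.\qquad∎$$

## Appendix C. The top of the spectrum

Put $\mu=1/\kappa$. In Appendices C–E we assume that $g_0$ is not an eigenvector and that $\mu\le\mu_0$. The absolute constant $\mu_0$ is decreased finitely many times, and no constant in these appendices depends on it.

Let $\mathcal F_t$ be generated by $v_0,\dots,v_{t-1}$. Write
$$Z_t(\lambda)=\log|1-\gamma_t\lambda|,\qquad u_t=\sum_{j<t}Z_j,\qquad d\nu_t=e^{2u_t}d\nu_0.$$

We use two standard tools repeatedly.

- *Ville's inequality:* a nonnegative supermartingale starting at $1$ ever exceeds $y$ with probability at most $1/y$.
- *The grid bound:* on an interval, the maximum modulus of a polynomial of degree at most $t$ is at most twice its maximum over $2t^2+1$ equally spaced points. This follows from Markov's inequality for the derivative.

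Let $h=g_{(b,1]}$ and $w=\|h\|^2/\|g\|^2$. Then $m\ge w/2$, $m_2\ge w/4$ and $m_3\ge w/8$. Call $g$ *sharp* if
$$\|(I-A)h\|\le C_0\sqrt\mu\,\|h\|.$$

**Lemma C.1.** *For a suitable $C_0$, with probability at least $1-\delta/2$, the gradient $g_t$ is sharp for all $t\ge t_0:=\lceil C\sqrt\kappa\log(\kappa/(\omega\delta))\rceil$.*

*Proof.* For $\lambda\in[b,1]$, let
$$X=\log\frac{|1-\gamma\lambda|}{|1-\gamma|}=\log\lambda+\log\Big|1-\frac{\lambda^{-1}-1}{\gamma-1}\Big|.$$
The density of $\gamma$ is at most $1/2$. Rescaling $\gamma-1$ therefore gives $\mathsf E[X^2e^{|X|/2}]\le C(1-\lambda)$.

The mean is $\mathsf EX=\psi(\lambda y)-\psi(y)$, where $y=2/m\ge2$. By (6), as a function of $\log y$, $\psi$ is convex for $1<y\le2$ and has slope at least $1$ for $y\ge2$. Since $\psi(2b)<\psi(2)$, it follows that $\mathsf EX\le-c(1-\lambda)$. For $\lambda\ge3/4$, (6) also gives $\mathsf EX\ge-C(1-\lambda)$. Hence, for a small absolute $\eta>0$,
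$$\mathsf Ee^{\eta X}\le e^{-c(1-\lambda)}\quad(\lambda\ge b),\qquad \mathsf Ee^{-X/2}\le e^{C(1-\lambda)}\quad(\lambda\ge3/4).$$

Let $\bar\nu$ be the normalized restriction of $\nu_0$ to $[1-\sqrt\mu,1]$. Apply Jensen's inequality, Markov's inequality and the grid bound. For $C'$ and then $C''$ large enough, outside an event of probability $Ct^2e^{-t\sqrt\mu}$,
$$\int u_t\,d\bar\nu-u_t(1)\ge-C't\sqrt\mu,$$
$$\sup_{[b,\,1-C''\sqrt\mu]}u_t-u_t(1)\le\log2-(C'+1)t\sqrt\mu.$$
By Jensen's inequality these imply
$$\nu_t\big((b,1-C''\sqrt\mu]\big)\le4\omega^{-1}e^{-2t\sqrt\mu}\|h_t\|^2.$$
For $t\ge t_0$ this is at most $\mu\|h_t\|^2$, so $g_t$ is sharp with $C_0=C''+1$. Summing the failure probabilities over $t\ge t_0$ completes the proof. ∎

Next we show that $w$ is rarely small. Put $U=w^{-2/5}$ and $\vartheta=m-m_2$. The quantity $\vartheta$ is the mean of $\lambda(1-\lambda)$, so it measures the distance from the two-eigenvalue limit.

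**Lemma C.2.** *There are absolute constants $C_1\ge1$ and $\vartheta_1,\alpha>0$ such that, with $W=w^{-\alpha}$ and $j\in\{1,9/8\}$:*

*(a) $\mathsf E(U')^j\le U^j/2+C_1$ if $\vartheta\le\vartheta_1$;*

*(b) $\mathsf E(W')^j\le(1-c)W^j+C$ if $g$ is sharp;*

*(c) $\mathsf EW'\le CW$ always.*

*Proof.* Let $\gamma_*=h^*Ah/\|Ah\|^2$. Then $\|h'\|\ge\|Ah\|\,|\gamma-\gamma_*|$. By (4), $\|g'\|^2\le4\|g\|^2/m$. Therefore $w'\ge w(v-m\gamma_*/2)^2/(4m)$, and
$$\mathsf E(w')^{-s}\le(Cm/w)^s\qquad(0<s\le0.45). \tag{12}$$
This gives (c). It also gives (a), because $m\le w+3\vartheta$.

Inequality (12) proves (b) when $m$ is below a small constant $m_*$, or when $w$ is above any fixed constant $w_*$. Suppose that $m\ge m_*$ and $w\le w_*$, and let $X=\log(w'/w)$. The lower bound on $w'$, together with $\|h'\|\le C\|h\|$ and $\|g'\|\ge|1-2v|\,\|g\|$, gives $\mathsf Ee^{|X|/4}\le C$.

Put $y=2/m$. Since $m\le b+w$, we may assume $y\ge3$. As $\mu_0,w_*\to0$, sharpness and $m_2\le bm+w$ give, uniformly,
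$$\mathsf E\log\frac{\|h'\|^2}{\|h\|^2}\ge2\psi(y)-o(1),\qquad \mathsf E\frac{\|g'\|^2}{\|g\|^2}=\frac{4m_2}{3m^2}-1\le0.37y-1+o(1).$$
By (6) and $e^{\psi(3)}=2^{2/3}/e>0.57$,
$$e^{2\psi(y)}\ge(0.19y)^2\ge0.38y-1.$$
Jensen's inequality now gives $\mathsf EX\ge\log(38/37)-o(1)\ge c$. A second-order expansion of $e^{-j\alpha X}$ proves (b) for small $\alpha$. ∎

**Lemma C.3.** *Let $X_t\ge0$ be adapted, let $\sigma$ be a stopping time, and let $0<\theta<1$. Suppose that $\mathsf E[X_{t+1}^j\mid\mathcal F_t]\le\theta X_t^j+B$ on $\{t<\sigma\}$ for $j=1,9/8$. Then, with probability at least $0.9$,*
$$\sum_{i\le t}X_i\le\Big(\frac B{1-\theta}+1\Big)t+K\qquad\text{for all }t\le\sigma.$$
*Here $K$ depends only on $\theta$, $B$ and an upper bound for $X_0$.*

*Proof.* Let $M_t=\sum_{i<t\wedge\sigma}(X_{i+1}-\mathsf E[X_{i+1}\mid\mathcal F_i])$. For $t\le\sigma$,
$$(1-\theta)\sum_{i\le t}X_i\le X_0+Bt+M_t.$$
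The increments of $M$ are uniformly bounded in $L^{9/8}$. By the von Bahr–Esseen inequality [21], $\mathsf E|M_t|^{9/8}$ is at most twice the sum of the $9/8$-moments of the increments. Doob's inequality then gives
$$\mathsf P\Big(\max_{t\le2^i}|M_t|>y\Big)=O(2^iy^{-9/8}).$$
Take $y=K'+(1-\theta)2^{i-1}$ and sum over $i\ge0$. The sum tends to zero as $K'\to\infty$. ∎

## Appendix D. The middle of the spectrum

For $t\ge1$, decompose
$$u_t(\lambda)=Z_0(\lambda)+\sum_{j\le t-2}D_\lambda(g_j)+S_t(\lambda),\qquad S_t=\sum_{j=1}^{t-1}\big(Z_j-D_\lambda(g_{j-1})\big). \tag{13}$$
Lemma 3.1(a) and $\beta^{-1/2}\le CU$ imply, for $0<\eta\le1/6$,
$$\mathsf E[e^{\eta Z_j}\mid\mathcal F_{j-1}]\le\exp\big(\eta D_\lambda(g_{j-1})+C\eta^2\sqrt\lambda\,U_{j-1}\big).$$
Since $Z_j$ is $\mathcal F_{j+1}$-measurable, Ville's inequality applies to the even and odd indices separately. For fixed $\lambda$, $\eta$ and $y>0$, with probability at least $1-2e^{-y}$,
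$$S_t(\lambda)\le C\eta\sqrt\lambda\sum_{j<t}U_j+\frac{2y}\eta\qquad\text{for all }t. \tag{14}$$

**Lemma D.1.** *Put $J=1-U/(4C_1)$. There are absolute constants $\lambda_*,c_1>0$ and $\vartheta_0\in(0,\vartheta_1]$ such that $\vartheta\le\vartheta_0$ implies*
$$D_\lambda\le-G_\lambda-\lambda J/3\qquad(0<\lambda\le\lambda_*), \tag{15}$$
$$D_\lambda+\mathsf E\Theta_\lambda(m')-\Theta_\lambda(m)\le-c_1J\qquad(\lambda_*\le\lambda\le b). \tag{16}$$

*Proof.* Lemma 3.1(b) gives
$$|D_\lambda+G_\lambda|\le C\lambda w^{-1/3}. \tag{17}$$
Since $w^{-1/3}=o(U)$ as $w\to0$, (15) holds for $w$ below a constant $\epsilon$. For $w\ge\epsilon$,
$$\max(1-\beta,\ r-p)\le\vartheta/m_2\le4\vartheta/\epsilon. \tag{18}$$
Lemma 3.1(c) and $J\le1$ then give (15), provided $\lambda_*$ and $\vartheta_0$ are small.

Take $c_1$ and $\Theta$ from Lemma B.1 for this $\lambda_*$. Since $\Theta$ is bounded, (17) gives (16) for $w$ below a new constant $\epsilon$. For larger $w$, (18) puts $(p,r,\beta)$ as close to $(m/2,m/2,1)$ as we wish once $\vartheta_0$ is small. Uniform continuity and Lemma B.1 then give (16). ∎

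We now fix the remaining thresholds. Call $g$ *balanced* if $\epsilon_0\le m\le0.9$. Since $U\ge(2m)^{-2/5}$ and $4/2.7-1<e^{-2/3}$, we can choose $\epsilon_0>0$ so that
$$\log\Big(\frac4{3m}-1\Big)\le-\frac23+\frac U{9C_1}+C\,\mathbf 1_{\{g\text{ balanced}\}} \tag{19}$$
always holds.

Choose $0<\Lambda\le\min(\lambda_*,\vartheta_0/3,\epsilon_0/60)$. Step 3 of Appendix E imposes one more upper bound on $\Lambda$, which depends only on $\epsilon_0$ and $C_0$. A constant $\Lambda'\le\Lambda/4$ is chosen in the next proof. Put $M=(\Lambda,b]$ and $V=[0,\Lambda']$. If $g$ is sharp and $\|g_M\|^2\le\Lambda\|g\|^2$, then
$$\vartheta\le2\Lambda+C_0\sqrt\mu\le3\Lambda. \tag{20}$$

Let $K_*\ge1$ be a constant, to be fixed at the end of Appendix E. No constant before that point depends on it. Let $N\ge3$ be the least integer with $N\ge K_*\sqrt\kappa\log^2N$, and put
$$\mathcal L=\log N,\qquad R=N\sqrt\mu/K_*.$$

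In the next three lemmas, the clock is restarted at an arbitrary gradient. The *exit time* $\tau$ is the first $t$ at which one of the following occurs:

- $g_t$ is not sharp;
- $\|g_t\|^2<\mu F_t$;
- $F_t\le e^{-R}F_0$.

**Lemma D.2.** *For every $\underline w>0$ there is $K$ with the following property. Suppose that $w_0\ge\underline w$, $g_{0,V}\neq0$ and $\|g_{0,M}\|\le e^{-2K}\sqrt\Lambda\,\|g_{0,V}\|$. Then, with probability at least $1/2$, for all $t<\tau$,*
$$\sum_{j\le t}U_j\le3C_1t+K,\qquad \|g_{t,M}\|^2\le\Lambda e^{-ct}\|g_t\|^2. \tag{21}$$

*Proof.* The constants $K_i$ below depend only on $\underline w$. Let $\sigma$ be the minimum of $\tau$ and the first time at which $\|g_M\|^2>\Lambda\|g\|^2$. By (20), Lemmas C.2(a) and D.1 apply before $\sigma$. By Lemma C.3, with probability at least $0.9$,
$$\sum_{j\le t}U_j\le3C_1t+K_1\qquad(t\le\sigma). \tag{22}$$

On this event, $\sum_{j<t}J_j\ge t/4-K_1$. Let $c_2=\min(\Lambda/3,c_1)/16$. By (13), (15) and (16), for $\lambda\in[\Lambda,b]$ and $1\le t\le\sigma$,
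$$u_t(\lambda)\le K_2-4c_2t+S_t(\lambda)+\tilde S_t(\lambda).$$
Here $\tilde S$ is the martingale with bounded increments obtained by telescoping $\Theta_\lambda$. It is zero for $\lambda\le\lambda_*$.

Apply (14) with a small constant $\eta$, and apply Azuma's inequality to $\tilde S$. For fixed $t$ and $\lambda$, the probability that $t\le\sigma$, (22) holds and $S_t+\tilde S_t>K_3+2c_2t$ is at most $K_4e^{-c(K_3+t)}$. Sum over $t$ and over $2t^2+1$ grid points, and take $K_3$ large. Outside a further event of probability $0.1$,
$$\|g_{t,M}\|\le e^{K_5-2c_2t}\|g_{0,M}\|\qquad(t\le\sigma).$$

Next let $\bar Z_j$ be the mean of $|Z_j(\lambda)|$ under the normalized restriction of $\nu_0$ to $V$. Jensen's inequality and Lemma 3.1(a) give
$$\|g_{t,V}\|\ge e^{-\sum_{j<t}\bar Z_j}\|g_{0,V}\|,\qquad \mathsf E[e^{\bar Z_j/3}\mid\mathcal F_{j-1}]\le e^{C\sqrt{\Lambda'}\,U_{j-1}}\quad(j\ge1).$$
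The mean of $\bar Z_0$ is bounded in terms of $\underline w$. Apply Ville's inequality to the even and odd indices, and use (22). Outside another event of probability $0.1$,
$$\sum_{j<t}\bar Z_j\le K_6+C\sqrt{\Lambda'}\,t\qquad(t\le\sigma).$$
Choose $\Lambda'$ so that $C\sqrt{\Lambda'}\le c_2$. This choice does not depend on $\underline w$.

With $K=\max(K_1,K_5,K_6)$, we obtain $\|g_{t,M}\|\le\sqrt\Lambda\,e^{-c_2t}\|g_{t,V}\|$ for all $t\le\sigma$. Hence $\sigma=\tau$, and (21) follows. ∎

**Lemma D.3.** *Fix an absolute constant $K_0$, and suppose $W_0\le K_0$. With probability at least $c$, by time $2N$ the process has exited or has reached a gradient satisfying the hypotheses of Lemma D.2 with an absolute $\underline w$.*

*Proof.* Let $\mathcal E=\int d\nu/\max(\lambda,\Lambda')$. Then
$$\|g\|^2\le\mathcal E\le\min(F,\ \|g\|^2/\Lambda').$$
If $\|g_V\|^2<\|g\|^2/6$, expanding $(1-\gamma\lambda)^2$ gives
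$$\mathsf E\mathcal E'-\mathcal E\le\Big(-\frac53\mathsf E\gamma+m\,\mathsf E\gamma^2\Big)\|g\|^2=-\frac{\|g\|^2}{3m}\le-\frac{\Lambda'}3\mathcal E.$$
In every case $\mathcal E'\le(4/w)^2\mathcal E$. Hence, for each $\epsilon>0$, there is $w_\circ>0$ such that
$$\log(\mathsf E\mathcal E'/\mathcal E)\le-\Lambda'/3+\epsilon W$$
outside the set $\mathcal T=\{\|g_V\|^2\ge\|g\|^2/6,\ w\ge w_\circ\}$.

By Lemmas C.2(b) and C.3, with probability at least $0.9$ we have $\sum_{j\le t}W_j\le C(t+1)$ up to the exit time. Choose $\epsilon$ small, and apply Ville's inequality to $\mathcal E_t/\mathcal E_0$ divided by the product of its conditional mean growth factors. Outside an event of probability $0.2$, a path that neither exits nor meets $\mathcal T$ by time $N$ satisfies
$$\mu e^{-R}F_0\le\mathcal E_N\le Ce^{-\Lambda'N/4}F_0.$$
This is impossible for small $\mu_0$, because $R\le N\sqrt\mu$ and $\mu\ge N^{-2}$.

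Starting in $\mathcal T$, require the next $T_0\ge4$ step sizes to lie in $[2-1/T_0,\,2]$, unless the process exits first. Such steps do not increase $\|g\|$. If $2C_0\sqrt\mu\le1/T_0$, sharpness gives $\|h'\|\ge(1-2/T_0)\|h\|$. Thus $w\ge\underline w:=e^{-8}w_\circ$ throughout, and each required step has probability at least $\underline w/(4T_0)$.

Each step multiplies $\|g_M\|$ by at most $1-\Lambda$ and $\|g_V\|$ by at least $1-\Lambda/2$. Since $\underline w$ does not depend on $T_0$, a large constant $T_0$ yields the hypotheses of Lemma D.2. Finally, decrease $\mu_0$ so that $2C_0\sqrt\mu\le1/T_0$ and $T_0\le N$. ∎

## Appendix E. The bottom of the spectrum

From now on, $\underline w$ and $K$ are the absolute constants supplied by Lemma D.3.

**Lemma E.1.** *Under the hypotheses of Lemma D.2, $\mathsf P(\tau\le N)\ge1/4$.*

*Proof.* We show that a long run without exit must contain many balanced times, and that there can be few of them.

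Cover $(\mu/100,\Lambda]$ by the $O(\mathcal L)$ blocks $B_\ell=(\ell/2,\ell]$, where $\ell=2^{-i}\Lambda\ge\mu/100$ and $i\ge0$. Put a grid of $2N^2+1$ points on the closure of each block. Let
$$\Phi_\ell=\big(N\mathcal L\sqrt\ell\big)^{1/2}.$$
For large $K_*$ we have $\Phi_\ell\ge6\mathcal L$.

Let $\sigma$ be the minimum of $N$, $\tau$ and the first time at which (21) or one of the following bounds fails:
$$S_t(\lambda)\le C\Phi_\ell\quad\text{at every grid point of every }B_\ell, \tag{23}$$
$$\|g_t\|^2\le16\,\|g_0\|^2\prod_{j<t}\Big(\frac4{3m(g_j)}-1\Big). \tag{24}$$

Apply (14) with $y=4\mathcal L$ and $\eta=\mathcal L/\Phi_\ell$. A union bound shows that (23) fails before $N$, while (21) holds, with probability at most $1/16$. Since $\mathsf E\|g'\|^2\le(4/(3m)-1)\|g\|^2$, the bound (24) fails with probability at most $1/16$. Together with Lemma D.2, this gives
$$\mathsf P\big(\sigma<\min(N,\tau)\big)\le5/8.$$
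It therefore suffices to prove $\mathsf E\sigma\le N/8$.

**Step 1: a potential for each block.** Fix a block of nonzero mass, and put $\Delta_t=G_\ell(g_t)+\ell U_t$. On the block, $G_\lambda\asymp G_\ell\le C$. Equations (13), (15), (21), (23) and the grid bound give
$$\sup_{B_\ell}u_t\le C\Phi_\ell-c\sum_{j\le t}\Delta_j\qquad(t<\sigma).$$
Define
$$Y_t=\Big(\frac1{F_t}\int_{B_\ell}e^{2\psi(2\lambda/m(g_t))}\,d\nu_t(\lambda)\Big)^{1/\mathcal L}.$$
By Jensen's inequality, the integral is at most $\mathsf E[\|g_{t+1}\|^2\mid\mathcal F_t]\le F_t$. Thus $Y_t\le1$ always.

Before the exit time, $m(g_t)\ge\|g_t\|^2/F_t\ge\mu$ and $F_t>e^{-R}\|g_0\|^2$. Therefore
$$Y_t\le\min\Big\{1,\ \exp\frac{C\Phi_\ell+R-c\sum_{j\le t}\Delta_j}{\mathcal L}\Big\}\qquad(t<\sigma). \tag{25}$$
The right-hand side is a nonincreasing function of $\sum_{j\le t}\Delta_j$. Comparing a Riemann sum with its integral gives
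$$\sum_{t<\sigma}Y_t\Delta_t\le C(\Phi_\ell+R). \tag{26}$$

Call the block *visible* at time $t$ if $\nu_t(B_\ell)\ge\mu^2\|g_t\|^2$. If it is visible at a time $t<\sigma$, then $Y_t^{\mathcal L}\ge e^{-4}\mu^3$. With (25) and $\mu\ge N^{-2}$, this implies
$$Y_t\ge c,\qquad \sum_{j\le t}G_\ell(g_j)\le C(\Phi_\ell+R). \tag{27}$$

**Step 2: balanced times.** By (21), after the first $C\mathcal L$ iterations the interval $M$ carries a share at most $\mu$ of $\nu_t$. Let $\mathcal B$ be the set of balanced times $t<\sigma$ after these iterations.

At $t\in\mathcal B$, the mean of $1-\lambda$ is at least $0.1$. The interval $(b,1]$ contributes at most $C_0\sqrt\mu$ to this mean. The interval $M$ and the invisible blocks together carry a share at most $2\mu$. The interval $[0,\mu/100]$ carries a share at most $1/100$, because $\mu F_t\le\|g_t\|^2$. Hence the visible blocks carry a share at least $1/20$. Let $\ell_t$ label the highest visible block.

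By (20), $m_2-m^2=m(1-m)-\vartheta\ge\epsilon_0/20$. Thus $\beta$, $r$ and $\frac12-r$ are bounded below. Equations (4) and (8) give, for $0\le v\le1$,
$$m'\asymp(v-p)^2+d^2,\qquad a\asymp d^2,\qquad G_\ell\asymp\min(d,\ \ell/d). \tag{28}$$
Also by (4),
$$\frac{2\beta}r\,d^2=\min_\gamma\ \|g\|^{-2}\int\lambda(1-\gamma\lambda)^2\,d\nu,$$
and the minimum is attained at $\gamma=1/\beta\le1/\epsilon_0$. At that value, the visible blocks contribute at least $c\mu$. At $\gamma=1$, the expression is at most $C_0^2\mu+2\mu+\ell_t$. Hence
$$c\mu\le d_t^2\le C\ell_t\qquad(t\in\mathcal B). \tag{29}$$
The constants in (28) and (29) depend only on $\epsilon_0$ and $C_0$.

Put $\ell_*=\mu\mathcal L^2$ and $\Phi_*=\Phi_{\ell_*}=\mathcal L(N\sqrt\mu)^{1/2}$. We count the times in $\mathcal B$ in two groups.

**Step 3: times with $\ell_t\ge\ell_*$.** Fix $\ell$. Let $\tilde\nu_t$ be the probability measure on $B_\ell$ proportional to $e^{2\psi(2\lambda/m(g_t))}d\nu_t$. Jensen's inequality and $F_{t+1}\le F_t$ give $Y_{t+1}\ge Y_te^{2\xi_t/\mathcal L}$, where
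$$\xi_t=\int\Big[Z_t(\lambda)-\psi\Big(\frac{2\lambda}{m(g_t)}\Big)+\psi\Big(\frac{2\lambda}{m(g_{t+1})}\Big)\Big]d\tilde\nu_t.$$
The first two terms cancel in conditional mean. By (17),
$$\mathsf E[\xi_t\mid\mathcal F_t]=\int D_\lambda(g_t)\,d\tilde\nu_t\ge-C\Delta_t.$$

Suppose $t\in\mathcal B$ and $\ell_t=\ell$. By (28) and (29), for suitable constants $C',C''$,
$$C'\sqrt\ell\le v_t-p\le2C'\sqrt\ell\quad\Longrightarrow\quad 2\ell\le m(g_{t+1})\le C''\ell.$$
On this event, the last term in $\xi_t$ is at most $-1/(2C'')$, while the first two are $O(\ell/\epsilon_0)$. If $\Lambda$ is small in terms of $\epsilon_0$ and $C_0$, the event has probability $C'\sqrt\ell$, and $\xi_t\le-c$ on it.

Using $e^y\ge1+y+c\min(y^2,1)$ and (27), we obtain on $\{t<\sigma\}$
$$\mathsf E[Y_{t+1}-Y_t\mid\mathcal F_t]\ge-\frac{CY_t\Delta_t}{\mathcal L}+\frac{c\sqrt\ell}{\mathcal L^2}\,\mathbf 1_{\{t\in\mathcal B,\ \ell_t=\ell\}}.$$
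Sum over $t<\sigma$, and use $0\le Y\le1$ and (26):
$$\mathsf E\,\#\{t\in\mathcal B:\ell_t=\ell\}\le C\mathcal L\,(\Phi_\ell+R)/\sqrt\ell.$$
These bounds decrease geometrically as $\ell$ doubles. Their sum over $\ell\ge\ell_*$ is at most $C(\Phi_*+R)/\sqrt\mu$.

**Step 4: times with $\ell_t<\ell_*$.** Divide these times into classes according to $d_t\in[\varrho,2\varrho)$, where $\varrho$ is a power of two. By (29), $\varrho\ge c\sqrt\mu$.

In a nonempty class, take the last time $t$ and put $\ell=\ell_t$. Then $\ell\ge c\varrho^2$ by (29). By (28), $G_\ell(g_j)\ge c\varrho$ at every time $j$ in the class. Since $B_\ell$ is visible at time $t$, (27) bounds the size of the class by $C(\Phi_*+R)/\varrho$. Summing over $\varrho$ again gives $C(\Phi_*+R)/\sqrt\mu$.

**Step 5: conclusion.** Steps 3 and 4 and the definitions of $N$ and $R$ give
$$\mathsf E|\mathcal B|\le C(\Phi_*+R)/\sqrt\mu\le CK_*^{-1/2}N.$$
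If $\sigma\ge1$, apply (24) at $t=\sigma-1$, where $\|g_t\|^2\ge\mu e^{-R}\|g_0\|^2$. With (19) and (21), this gives
$$\sigma/3\le R+C\mathcal L+C|\mathcal B|.$$
Hence $\mathsf E\sigma\le CK_*^{-1/2}N$. Fix $K_*$ so large that this is at most $N/8$. ∎

## Appendix F. Proof of Theorem 3.2

If $g_0$ is an eigenvector, (3) gives $\mathsf EF_{t+1}=\mathsf EF_t/3$. If $\mu>\mu_0$, it gives $\mathsf E[F_{t+1}\mid\mathcal F_t]\le(1-2\mu_0/3)F_t$ as long as $\|g_t\|^2\ge\mu F_t$. In both cases the theorem follows from Markov's inequality. We may therefore work under the assumptions of Appendix C.

Let $\zeta$ be the first time $t\ge t_0$ at which $g_t$ is not sharp or $\|g_t\|^2<\mu F_t$. Since $w_0\ge\omega$, Lemma C.2(c) gives $\mathsf EW_{t_0}\le e^{Ct_0}$. By Lemma C.2(b), there is a deterministic $t_1\in[t_0,Ct_0]$ with
$$\mathsf E[W_{t_1}\mathbf 1_{t_1<\zeta}]\le C.$$
The same lemma gives an absolute constant $C_2$ such that, for $t\ge t_0$, on $\{t<\zeta\}$,
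$$\mathsf E[W_{t+3N}\mathbf 1_{t+3N<\zeta}\mid\mathcal F_t]\le W_t/2+C_2. \tag{30}$$

Take $K_0=4C_2$ in Lemma D.3. If $W_t\le K_0$, Lemmas D.3 and E.1 show that the process restarted at $t$ exits within $3N$ steps with probability at least $c$. Hence, for an absolute $c_3\in(0,1)$, on $\{t<\zeta\}$,
$$\mathsf E\big[(F_{t+3N}/F_t)^{1/R}\,\mathbf 1_{t+3N<\zeta}\mid\mathcal F_t\big]\le1-c_3\mathbf 1_{W_t\le K_0}. \tag{31}$$

Put $\epsilon=c_3/(2C_2)$ and
$$\mathcal V_t=(F_t/F_0)^{1/R}(1+\epsilon W_t)\,\mathbf 1_{t<\zeta}.$$
Since $F$ is nonincreasing, (30) and (31) give, on $\{t<\zeta\}$,
$$\frac{\mathsf E[\mathcal V_{t+3N}\mid\mathcal F_t]}{\mathcal V_t}\le\frac{1-c_3\mathbf 1_{W_t\le K_0}+\epsilon(W_t/2+C_2)}{1+\epsilon W_t}\le1-c.$$
For the last inequality, the numerator is $1-c_3/2+\epsilon W_t/2$ when $W_t\le K_0$. Otherwise it is at most $1+3\epsilon W_t/4$, and $\epsilon W_t\ge2c_3$.

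At $t=t_1+3Nj$, Markov's inequality gives
$$\mathsf P(F_t>\varepsilon F_0,\ t<\zeta)\le C(1-c)^j\varepsilon^{-1/R}.$$
This is at most $\delta/2$ for $j=\lceil C(\log(1/\delta)+R^{-1}\log(1/\varepsilon))\rceil$. By Lemma C.1, sharpness fails after $t_0$ with probability at most $\delta/2$. Outside these two events, one of the alternatives of the theorem occurs by time $t$.

Finally,
$$N\le C\sqrt\kappa\log^2\kappa,\qquad N/R=K_*\sqrt\kappa,\qquad t_1\le C\sqrt\kappa\log\frac\kappa{\omega\delta}.$$
Hence $t$ satisfies (5). ∎
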